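# Limits of the Classifier-Lasso Algorithm: Starting Values and the Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of the classifier-Lasso (C-Lasso) of Su, Shi, and Phillips concerns the global minimizer of a nonconvex criterion with a fixed number $K$ of groups. This paper studies how far that theory extends to the algorithm that computes the estimator. First let $K$ be fixed, and let the tuning parameter vanish while dominating the noise in the individual estimates. Two iterations then classify all units from almost every start if and only if the group coefficients are collinear. For equal-sized groups whose coefficients are between $1$ and $A>1$ apart, the starting accuracy needed in the worst case is of exact order $A^{-K}$. In an example with $K+1$ regressors, the algorithm is given $K-2$ coefficients exactly and loses all of them permanently. Next let $K$ grow, in Gaussian panels with $O(K)$ orthonormal regressors and $N$ at most polynomial in $T$. An accurate, suitably ordered start permits $K\le(1-\epsilon)\log_A T$. The logarithmic order cannot be improved. In a design with bounded distances and $2\log_2T\le K=o(T)$, the algorithm fails to converge to the right groups and coefficients from any nonrandom start, whatever the tuning parameter.

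**JEL Classification:** C33, C38, C63

**Key Words:** Classification; Classifier-Lasso; Geometric median; Lower bound; Panel structure model; Starting values

## 1 Introduction

Latent group models allow slope heterogeneity in panel data while keeping the precision of cross section averaging. Their cost is computational, since the groups must be found by minimizing a nonconvex criterion. The limit theory usually describes the global minimizer, whereas an empirical study reports the point at which an iteration stopped.

Su, Shi, and Phillips (2014, 2016; hereafter SSP) introduce the C-Lasso, whose penalty multiplies the distances from each individual coefficient to $K$ unknown centers. They establish uniform classification consistency and an oracle property for fixed $K$. They compute the estimator by updating one center at a time from arbitrary initial values, and their simulations suggest that the initial values matter little (SSP, 2014, Section 4.2 and footnote 9). Two questions follow. From which starting values does the algorithm inherit the properties of the estimator? And how many groups can it handle?

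Earlier work falls into two strands. The first gives statistical theory for exact minimizers; besides SSP, see Bonhomme and Manresa (2015) and Dzemski and Okui (2021). The second studies computation for related criteria. Lu and Zhou (2016) prove that Lloyd's K-means iteration succeeds from moderately accurate starts, and Qian, Zhang, and Chen (2020) describe spurious K-means solutions, which occur with three groups on a line. The criterion closest to the C-Lasso penalty is that of Paul, Terre, and Fety (2007), who minimize a sum of products of squared distances for scalar data by polynomial root finding. We are not aware of an earlier analysis of where the C-Lasso iteration goes.

This paper makes three contributions.

First, we explain why starting values can appear irrelevant. Let $K$ be fixed and let the tuning parameter vanish more slowly than the noise. If the group coefficients are collinear, two iterations classify every unit from almost every start. For any other configuration, no fixed number of iterations does so. All three simulation designs in SSP (2014) are collinear, as is every model with two groups.

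Second, in the same framework we find the worst-case accuracy required of the start. For equal-sized groups with distances in $[1,A]$, where $A>1$, it is $A^{-K}$ up to factors depending only on $A$. The lower bound uses $K+1$ regressors and a start in which $K-2$ centers are exact and the other two have exponentially small errors. The algorithm abandons all $K-2$ exact values and never returns to them.

Third, we show that the algorithm can handle only logarithmically many groups in the worst case. Consider Gaussian panels with equal-sized groups, $O(K)$ orthonormal regressors, and $N$ at most polynomial in $T$. From an accurate, suitably ordered start, exact classification is possible when $A^K\le T^{1-\epsilon}$. For exact classification from the true values, this exponent is sharp as $A\to\infty$. We also give a design with bounded distances in which, once $2\log_2T\le K=o(T)$, every nonrandom start fails for every tuning parameter. The groups in these examples are easy to recover by other means, so the limits belong to the algorithm.

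Section 2 describes the model and the algorithm. Section 3 treats fixed $K$, Section 4 treats growing $K$, and Section 5 concludes. All proofs are in the Appendix.

NOTATION. The Euclidean norm is $\|\cdot\|$ and $e_j$ is the $j$th coordinate vector. Limits are taken as $(N,T)\to\infty$, and "w.p.a.1" means with probability approaching one.

## 2 The Model and the Algorithm

### 2.1 Panel Structure Models

Consider
$$y_{it}=\beta_i^{0\prime}x_{it}+\mu_i+u_{it},\qquad \beta_i^0=a_j\in\mathbb R^p\ \text{ for } i\in G_j .$$
The groups $G_1,\dots,G_K$ partition $\{1,\dots,N\}$ and have sizes $N_j$. The number $K\ge2$ is known, and $\Delta=\min_{j\ne l}\|a_j-a_l\|>0$.

Let $b_i$ be the within estimator for unit $i$, and let $H_i=T^{-1}\sum_t\tilde x_{it}\tilde x_{it}'$, where tildes denote deviations from time averages. Up to a constant, the penalized least squares criterion is
$$\frac1N\sum_{i=1}^N\Big\{(\beta_i-b_i)'H_i(\beta_i-b_i)+\lambda\prod_{k=1}^K\|\beta_i-\alpha_k\|\Big\},\qquad\lambda>0. \tag{2.1}$$
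SSP's penalized GMM criterion has the same form, with $b_i$ the individual GMM estimator. Define
$$\delta=\max_i\|b_i-\beta_i^0\|,\qquad \bar\alpha_j=\Big(\sum_{i\in G_j}H_i\Big)^{-1}\sum_{i\in G_j}H_ib_i .$$
For least squares, $\bar\alpha_j$ is the oracle estimator.

### 2.2 The Numerical Algorithm

The algorithm starts from $\beta_i=b_i$, as SSP suggest, and from centers $\alpha^{(0)}=(\alpha_1^{(0)},\dots,\alpha_K^{(0)})$. Each iteration, or *sweep*, has $K$ substeps. Substep $k$ of sweep $r$ obtains $(\beta^{(r,k)},\alpha_k^{(r)})$ by solving
$$\min_{\beta,\,y}\ \sum_{i=1}^N\big\{(\beta_i-b_i)'H_i(\beta_i-b_i)+2t_i\|\beta_i-y\|\big\},\qquad t_i=\frac\lambda2\prod_{l\ne k}\|\beta_i^{[l]}-\alpha_l\|. \tag{2.2}$$
Here $\alpha_l$ is the current value of center $l$, and $\beta^{[l]}=\beta^{(r,l)}$ for $l<k$. For $l>k$, we have $\beta_i^{[l]}=b_i$ in the first sweep, and there are two choices afterwards.

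- **Version P**, printed in SSP (2014), uses $\beta^{[l]}=\beta^{(r-1,K)}$.
- **Version M** remembers the output for each center and uses $\beta^{[l]}=\beta^{(r-1,l)}$. We understand this to be the form used in software (see Gao and Shi, 2021).

Our results cover both versions unless stated otherwise. Any solution of (2.2) may be chosen, except that the center is left unchanged when every $t_i$ is zero.

Unit $i$ is *fused* with center $k$ in sweep $r$ if $\beta_i^{(r,k)}=\alpha_k^{(r)}$. Fusion is the mechanism by which the C-Lasso classifies.

**Definition 1.** Sweep $r$ is *$\eta$-correct* if the groups can be labeled so that, for every $k$, the units fused with center $k$ are exactly those in $G_k$, and $\|\alpha_k^{(r)}-a_k\|\le\eta$.

## 3 Dependence on the Starting Values

In this section $K$, $p$, and the $a_j$ are fixed.

ASSUMPTION A1. (i) *W.p.a.1 the eigenvalues of all $H_i$ lie in a fixed interval $[\underline\kappa,\bar\kappa]\subset(0,\infty)$.*

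(ii) *$N_j/N\to\tau_j>0$ for each $j$.*

(iii) *$\lambda\to0$ and $\delta=o_P(\lambda)$.*

(iv) *$\alpha^{(0)}$ converges in probability to a nonrandom $\alpha^*$.*

With independent Gaussian errors and nonrandom regressors, A1(iii) holds if $\lambda\to0$ and $T\lambda^2/\ln N\to\infty$. A lower bound on $\lambda$ of this kind is needed, because fusion requires $\|H_i(b_i-\alpha_k)\|\le t_i=O(\lambda)$.

We say that the algorithm *succeeds from $\alpha^*$* if there is a sequence $\eta\to0$ such that, w.p.a.1, every sweep $r\ge2$ is $\eta$-correct and, in version M, $\alpha^{(r)}=(\bar\alpha_1,\dots,\bar\alpha_K)$ up to labeling for every $r\ge3$.

### 3.1 Collinear Coefficients

**Theorem 3.1** *Suppose that Assumption A1 holds.*

*(i) If $a_1,\dots,a_K$ lie on a line, the algorithm succeeds from Lebesgue-almost every $\alpha^*\in\mathbb R^{pK}$. It also succeeds from $\alpha^*=(z,\dots,z)$ for almost every $z\in\mathbb R^p$.*

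*(ii) Otherwise, for every integer $R$ there is a nonempty open set of $\alpha^*$ from which, w.p.a.1, none of the first $R$ sweeps is $\eta$-correct for any $\eta$.*

REMARK 1. In the limit, each substep computes a weighted geometric median of the $a_j$. On a line, barring ties, the median is one of the $a_j$. That group then has weight zero, so the next center finds a different group.

REMARK 2. Part (i) gives a remedy for any fixed design. Run the algorithm on the scalars $v'b_i$, with $H_i=1$, where $v$ is chosen so that the $v'a_j$ are distinct. Almost every $v$ qualifies. From almost every start, the second sweep then recovers all groups w.p.a.1.

### 3.2 The Worst-Case Starting Accuracy

For $A>1$, consider the following design in $\mathbb R^{K+1}$:
$$a_j=\frac{e_j}{\sqrt2}\quad(j\le K-2),\qquad a_j=\frac{Ae_j+\sqrt{A^2-1}\,e_{K+1}}{\sqrt2}\quad(j=K-1,K). \tag{3.1}$$
The first $K-2$ coefficients, called *inner*, are at distance $1$ from each other. Each of the two *outer* coefficients is at distance $A$ from every other coefficient.

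**Theorem 3.2** *Suppose that Assumption A1 holds with $\tau_j=1/K$, and let $A>1$.*

*(i) If all distances between the $a_j$ lie in $[1,A]$ and $\sum_k\|\alpha_k^*-a_k\|\le\frac14A^{2-K}$, the algorithm succeeds from $\alpha^*$.*

*(ii) Take design (3.1), with $K$ so large that $\varepsilon=(2A)^{32}A^{2-K}\le1/2$. There is a start with $\alpha_k^*=a_k$ for $k\le K-2$ and $\|\alpha_k^*-a_k\|=\varepsilon$ for $k=K-1,K$ from which the following holds w.p.a.1. After every sweep, every center is more than $0.47$ away from every inner coefficient, and no member of an inner group is ever fused.*

*(iii) In design (3.1) with $K\ge32$, the conclusion of (ii) also holds when all centers start at zero, or all start at the average of the $b_i$.*

REMARK 3. Parts (i) and (ii) match up to a factor that does not depend on $K$; we have not optimized that factor. By comparison, assigning each $b_i$ to its nearest starting center classifies perfectly w.p.a.1 as soon as every $\|\alpha_k^*-a_k\|$ is below $1/2$. The starts in (iii) are those suggested by SSP (2014, footnote 8).

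REMARK 4. The failure has two stages. The small errors in the outer centers are multiplied by about $A^K$, which dislodges the first thirty inner centers. The groups left without a center then pull the remaining inner centers away from their own groups.

## 4 A Growing Number of Groups

Now $K$, $p$, and the $a_j$ may depend on $(N,T)$. Define
$$c_j=\prod_{l\ne j}\|a_j-a_l\|,\qquad\Lambda=c_{\max}/c_{\min}.$$
The effective penalty on group $j$ is $\lambda c_j$, so one tuning parameter must serve scales that differ by the factor $\Lambda$. If all distances lie in $[1,A]$, then $\Lambda\le A^{K-2}$. For equally spaced scalars, $2^{K-1}/K\le\Lambda\le2^{K-1}$. The numbers $1/c_j$ are then the absolute barycentric interpolation weights, whose exponential variation is classical (Berrut and Trefethen, 2004).

ASSUMPTION B1. *The groups have equal sizes, $\Delta\ge1$, A1(i) holds, and $\delta\le\bar\delta$ w.p.a.1 for a nonrandom $\bar\delta>0$.*

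ASSUMPTION B2. *The groups have equal sizes of at least two. The regressors are nonrandom with $H_i=I_p$, the $u_{it}$ are independent $N(0,1)$, $p=o(T)$, and $\ln N=O(\ln T)$.*

Under B2 the $b_i-\beta_i^0$ are independent $N(0,I_p/T)$. Gaussian concentration then allows $\bar\delta=(\sqrt p+2\sqrt{\ln N})/\sqrt T\to0$.

### 4.1 Classification Consistency

**Theorem 4.1** *Suppose that Assumption B1 holds and $K^2\Lambda\bar\delta^2\to0$. Order the groups so that $c_1\ge\dots\ge c_K$, and let $\|\alpha_k^{(0)}-a_k\|\le\bar\delta$ for all $k$. Take $\lambda=M\bar\delta/c_{\min}$, where $M$ is a sufficiently large constant depending only on $\underline\kappa$ and $\bar\kappa$. Then w.p.a.1 the first sweep is $\eta$-correct with $\eta=o(1/K)$. In version M, every later sweep is also $\eta$-correct and returns exactly $(\bar\alpha_1,\dots,\bar\alpha_K)$.*

REMARK 5. Under B2 with $p=O(K)$, the theorem allows $K\le(1-\epsilon)\log_AT$ when the distances lie in $[1,A]$ for a fixed $A>1$. It allows $K\le(1-\epsilon)\log_2T$ for the scalar design $a_j=j$.

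### 4.2 Lower Bounds

**Theorem 4.2** *Suppose that Assumption B2 holds, and fix $\epsilon>0$. Each statement below holds w.p.a.1, simultaneously for all $\lambda>0$.*

*(i) Take design (3.1) with fixed $A\ge2$ and $(A^2-\frac12)^{K/2}\ge T^{1+\epsilon}$, and let $\eta\to0$. If the centers start at the true coefficients in any order, or all at zero, or all at the average of the $b_i$, then no sweep is $\eta$-correct.*

*(ii) Take $p=1$, $a_j=j$, and $K\ge(1+\epsilon)\log_2T$. The first sweep from the true coefficients, in any order, is not $\frac14$-correct under the starting labeling. In version P, from any starting centers, no two consecutive sweeps are $\frac14$-correct under the same labeling.*

REMARK 6. Design (3.1) has $\Lambda=A^{K-3}$, and $\ln(A^2-\frac12)/\ln A^2\to1$ as $A\to\infty$. Thus the sufficient condition $\Lambda\le T^{1-\epsilon}$ behind Remark 5 cannot be relaxed to $\Lambda\le T^{1+\epsilon}$. Part (ii) shows the same threshold for the first sweep with a single regressor.

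Theorem 4.2 leaves two ways out. One could search for a better start. One could also give up exact fusion and assign unfused units to the nearest center, as in Remark 2 of SSP (2014). The next design shows that the logarithmic limit on convergence to the right groups and coefficients survives both changes. Let $p=K$ and
$$a_j=L_je_j,\qquad L_j=\begin{cases}200&\text{for }\lceil K/2\rceil+1\text{ groups},\\ 8&\text{for one group},\\ 1&\text{for the remaining groups}.\end{cases} \tag{4.1}$$
All distances lie in $[\sqrt2,200\sqrt2]$.

**Theorem 4.3** *Suppose that Assumption B2 holds with design (4.1) and $K\ge2\log_2T$. Then w.p.a.1 the following is true for every $\lambda>0$ and all starting centers that are at least $T^{-2/3}$ away from every $b_i$. Either*

*(a) two entire groups are fused with the same center in every sweep; or*

*(b) there is no $r\ge0$ and no labeling under which $\|\alpha_k^{(s)}-a_k\|\le\frac14$ for all $k$ and all $s\in\{r,r+1,r+2\}$.*

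*Every nonrandom start, including the true coefficients, meets the distance condition w.p.a.1.*

REMARK 7. In case (a) the classification is wrong however unfused units are assigned. In case (b) the centers cannot converge to a consistent estimator. Yet the statistical problem is easy. Since $\delta\to0$ in probability, joining units $i$ and $i'$ whenever $\|b_i-b_{i'}\|<1/2$ recovers the groups w.p.a.1.

## 5 Conclusion

For fixed $K$ and collinear coefficients, the C-Lasso algorithm attains exact classification from almost every start under Assumption A1. Over general designs it can require exponentially accurate starting values, and panels whose length is exponential in the number of groups.

Two questions remain open. We have not determined the best constant in the $\ln T$ limit when the start may be chosen freely. Nor do we know whether later sweeps of version M can repair the failure of the first sweep in the equally spaced design.

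## APPENDIX

## A Two Lemmas

Put $g_i=H_i(b_i-\beta_i)$. The pair $(\beta,y)$ solves the convex problem (2.2) if and only if
$$\sum_ig_i=0,\qquad\|g_i\|\le t_i,\qquad g_i=t_i\frac{\beta_i-y}{\|\beta_i-y\|}\ \text{ whenever }\beta_i\ne y. \tag{A.1}$$
Both lemmas are deterministic and assume the eigenvalue bounds in A1(i).

**Lemma A.1** *Let $P=N_k^{-1}\sum_{i\notin G_k}t_i$. There is a constant $C_0=C_0(\underline\kappa,\bar\kappa)$ such that, if $t_i>C_0(\delta+P)$ for all $i\in G_k$, then every solution of (2.2) has $\beta_i=y$ on $G_k$ and $\|y-\bar\alpha_k\|\le P/\underline\kappa$.*

**Proof.** Solve (2.2) under the restriction that $\beta_i=y$ on $G_k$. The solution satisfies $\sum_ig_i=0$ and the conditions in (A.1) for $i\notin G_k$. Hence $\sum_{i\in G_k}H_i(y-\bar\alpha_k)=\sum_{i\notin G_k}g_i$, which gives $\|y-\bar\alpha_k\|\le P/\underline\kappa$. Also $\|\bar\alpha_k-a_k\|\le\bar\kappa\delta/\underline\kappa$. For $i\in G_k$ and a suitable $C_0$, therefore,
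$$\|g_i\|\le\bar\kappa\{\delta+(\bar\kappa\delta+P)/\underline\kappa\}<t_i .$$
So (A.1) holds and the restricted solution solves (2.2). Strict convexity of the quadratic term makes the optimal $\beta$, and hence each $g_i$, unique. The inequality $\|g_i\|<t_i$ then forces $\beta_i=y$ on $G_k$ in every solution. ■

Define the *error* of the stored pair $(\beta^{[l]},\alpha_l)$ as $\max_i\|\beta_i^{[l]}-\beta_i^0\|+\|\alpha_l-a_l\|$. Let
$$\theta=1+\max_k\sum_{j>k}\frac{N_jc_j}{N_kc_k}.$$

**Lemma A.2** *Let $\Delta\ge1$, and let $M$ be sufficiently large given $\underline\kappa$ and $\bar\kappa$. Suppose that all errors at the start of a sweep are at most $\varepsilon$. Put $\varepsilon'=M(\delta+\theta\lambda c_{\max}\varepsilon)$, and suppose that*
$$M\delta\le\lambda c_{\min},\qquad M\theta\varepsilon\le1,\qquad\max(\varepsilon,\varepsilon')\le1/(2K).$$
*Then the sweep is $\varepsilon'$-correct and leaves all errors at most $\varepsilon'$. In version M, every later sweep is $\varepsilon'$-correct and returns $(\bar\alpha_1,\dots,\bar\alpha_K)$.*

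**Proof.** We use induction on the substep $k$. All current errors are at most $1/(2K)$. For $i\in G_j$ and $l\ne j$, the ratio $\|\beta_i^{[l]}-\alpha_l\|/\|a_j-a_l\|$ is therefore within $1/(2K)$ of one. A product of at most $K$ such ratios lies in $[1/2,2]$. Consequently:

- $t_i\ge\lambda c_k/4$ on $G_k$;
- $t_i=0$ on $G_j$ for $j<k$, because these groups are already fused;
- $t_i\le\lambda c_j\varepsilon$ on $G_j$ for $j>k$.

Thus $P\le\theta\lambda c_k\varepsilon$, and Lemma A.1 applies if $M>8C_0$. It fuses $G_k$ and gives $\|\alpha_k-a_k\|\le(\bar\kappa\delta+P)/\underline\kappa$. For $i\notin G_k$, (A.1) gives $\|\beta_i-\beta_i^0\|\le\delta+\lambda c_{\max}\varepsilon/\underline\kappa$. Both bounds are at most $\varepsilon'/2$ for large $M$. In particular, no unit outside $G_k$ is fused with center $k$. This completes the induction, and it bounds the errors carried into the next sweep in either version.

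In version M, the next sweep has $t_i=0$ for every $i\notin G_k$. The same argument applies with $P=0$ and gives $\alpha_k=\bar\alpha_k$. It repeats in all later sweeps. ■

## B Proof of the Results in Section 3

On events of probability approaching one, A1(i) holds and both $\delta/\lambda$ and $\|\alpha^{(0)}-\alpha^*\|$ are bounded by a nonrandom null sequence. We argue along an arbitrary sequence of samples in these events, with arbitrary choices of solutions of (2.2). The conclusions then hold uniformly on the events.

An *ideal substep* replaces $\alpha_k$ by a minimizer of
$$y\mapsto\sum_jw_j\|a_j-y\|,\qquad w_j=\tau_j\prod_{l\ne k}\|a_j-\alpha_l\|. \tag{B.1}$$
The $w_j$ are not all zero, so every minimizer lies in the convex hull of the $a_j$. The minimizer is unique if the $a_j$ with $w_j>0$ are not collinear, since (B.1) is then strictly convex.

**Lemma B.1** *There is a sequence $\epsilon_N\to0$ such that, in large samples and for all $r\ge1$, $k$, and $i$, we have $\|\beta_i^{(r,k)}-\beta_i^0\|\le\epsilon_N$, and $\alpha_k^{(r)}$ is within $\epsilon_N$ of the convex hull of the $a_j$. If the centers before and after substep $k$ converge along a subsequence, with $r$ allowed to vary, then the limits are related by an ideal substep.*

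**Proof.** Fix a ball whose interior contains the $a_j$ and the $\alpha_k^*$. While all stored vectors lie in this ball, $t_i\le C\lambda$ for a constant $C$. By (A.1), the new $\beta_i$ is then within $\epsilon_N=\delta+C\lambda/\underline\kappa$ of $\beta_i^0$. The $t_i$ are not all zero, because $K-1$ centers cannot be close to all $K$ groups. The new center minimizes $\sum_it_i\|\beta_i-y\|$ over $y$, so it lies in the convex hull of the new $\beta_i$. By induction, everything stays in the ball.

Finally, $2(N\lambda)^{-1}\sum_it_i\|\beta_i-y\|$ differs from (B.1) by $o(1)$, uniformly over $y$ and the centers in the ball. Limits of minimizers therefore minimize (B.1). ■

The lemma has the following consequence.

**Success criterion.** *If every ideal sweep from $\alpha^*$ ends at a permutation of $(a_1,\dots,a_K)$, the algorithm succeeds from $\alpha^*$.*

To see this, rescale so that $\Delta\ge1$, which multiplies $\lambda$ by a constant. By Lemma B.1, after relabeling the groups, the first actual sweep leaves errors at most some $\varepsilon\to0$. We may take $\varepsilon\ge2M\delta$. Since $\theta=O(1)$ and $\lambda\to0$, Lemma A.2 applies with $\varepsilon'\le\varepsilon$. It therefore applies to every later sweep.

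**Proof of Theorem 3.1.** (i) Suppose that the first $k-1$ ideal substeps have placed their centers at distinct coefficients, indexed by $S$. Then $w_j=0$ on $S$, and otherwise
$$w_j=\gamma_j\prod_{l>k}\|a_j-\alpha_l^*\|,\qquad\gamma_j=\tau_j\prod_{s\in S}\|a_j-a_s\|>0 .$$
Along the line, (B.1) is piecewise linear with slopes of the form $\sum_{j\notin S}\pm w_j$. If no such signed sum vanishes, the minimizer is unique and equals some $a_j$ with $j\notin S$. There are finitely many choices of $S$ and of signs. By the success criterion, it suffices to show that each signed sum vanishes only on a null set of starts.

Each signed sum is real analytic on the set where no $\alpha_l^*$ equals any $a_j$. Every connected component of that set contains a nonempty relatively open set of starts on the line. Let $z_j$ and $\zeta_l$ be the coordinates of $a_j$ and $\alpha_l^*$ along the line. There the signed sum agrees locally with a polynomial
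$$\sum_{j\notin S}\pm\gamma_j\prod_{l>k}(z_j-\zeta_l).$$
This polynomial is not identically zero, even on the diagonal $\zeta_l=\zeta$, because the $K-k+1$ polynomials $(z_j-\zeta)^{K-k}$, $j\notin S$, are linearly independent. A nonzero analytic function on a connected open set vanishes only on a null set. This proves the claim for general starts, and the same argument on the diagonal proves it for common starts.

(ii) Here $K\ge3$. Let $z$ minimize $\sum_j\tau_j\|a_j-z\|^K$, and put every center at $z$. The first order condition for $z$ says that $z$ minimizes (B.1). The coefficients with positive weight are those different from $z$, and $z$ lies in their convex hull. They are not collinear, since otherwise all the $a_j$ would be. Thus every ideal substep returns $z$.

By compactness and continuity of (B.1), there is a neighborhood of $(z,\dots,z)$ from which all ideal iterates stay within $\Delta/3$ of $z$ for $R$ sweeps. By Lemma B.1, the actual centers stay within $\Delta/3+o(1)$ of $z$. Fused units can then come from at most one group. ■

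For design (3.1), put $m=K-2$ and let $\Sigma$ be the convex hull of $0,a_1,\dots,a_K$. It has diameter $A$. For $j\le m$, write $x_j(y)=\sqrt2\,y_j$. On $\Sigma$ we have $x_j\ge0$ and $\sum_{j\le m}x_j\le1$. Call inner group $j$ *vacant* if $x_j(\alpha_l)\le1/3$ for every center $l$.

Let $y$ minimize (B.1), write $r_l=\|a_l-y\|$, and suppose that $x_j=x_j(y)>0$. The first order condition in coordinate $j$ gives
$$x_j\sum_{l\ne j}\frac{w_l}{r_l}\le\sqrt2\,w_j,\qquad\text{and}\qquad x_j\sum_{l\ne j}\frac{w_l}{r_l}=(1-x_j)\frac{w_j}{r_j}\ \text{ if }y\ne a_j. \tag{B.2}$$

**Lemma B.2** *Take design (3.1) with equal proportions. If all centers lie in $\Sigma$ and at least 30 inner groups are vacant, then an ideal substep produces a center with $x_j\le1/4$ for every $j\le m$.*

**Proof.** For $y\in\Sigma$, put $s=2\|y\|^2\ge\sum_jx_j^2$. Then
$$\|a_j-y\|=\rho_j(y)\sqrt{\frac{1+s}{2}},\qquad\rho_j(y)=\Big(1-\frac{2x_j}{1+s}\Big)^{1/2}.$$
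Since $s\ge x_j^2$,
$$1\ge\rho_j\ge\frac{1-x_j}{\sqrt{1+x_j^2}}\ge\frac{1-x_j}{1+x_j}. \tag{B.3}$$
Put $q_j=1-\rho_j$. By (B.3),
$$\sum_{j\le m}q_j(y)=\sum_{j\le m}\frac{2x_j}{(1+s)(1+\rho_j)}\le\sum_{j\le m}\frac{x_j(1+x_j)}{1+s}\le1. \tag{B.4}$$

The inner weights in substep $k$ are proportional to $v_j=\prod_{l\ne k}(1-q_j(\alpha_l))\le1$. One may read $v_j$ as the probability that bin $j$ stays empty when center $l$ falls into it with probability $q_j(\alpha_l)$. Let
$$V=\sum_{j\le m}v_j,\qquad\sigma_j=\sum_{l\ne k}q_j(\alpha_l).$$
By (B.4), $\sum_j\sigma_j\le m+1$. For every $j$ we have $v_j\ge\max(0,1-\sigma_j)$, so $2v_j+\sigma_j-1\ge0$.

If $j$ is vacant, (B.3) gives $q_j(\alpha_l)\le1/2$ for all $l$. Since $1-q\ge4^{-q}$ on $[0,1/2]$,
$$2v_j+\sigma_j-1\ge\min_{\sigma\ge0}\,(2\cdot4^{-\sigma}+\sigma-1)=0.456\ldots$$
Summing over $j$ yields $2V+1\ge30\times0.45$, so $V\ge6$.

Now let $y$ be the new center, and suppose that $x_j>0$. If $y=a_j$, the first part of (B.2) gives $V-1\le\sqrt2$, which is false. Otherwise, drop the outer terms from the second part and use (B.3):
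$$x_j(V-1)\le x_j\sum_{l\le m,\,l\ne j}\frac{v_l}{\rho_l(y)}\le\frac{(1-x_j)v_j}{\rho_j(y)}\le1+x_j .$$
Hence $x_j\le1/(V-2)\le1/4$. ■

**Proof of Theorem 3.2.** We drop the common factor $1/K$ from the weights.

(i) Let $d_l=\|\alpha_l-a_l\|$ and suppose that $\sum_ld_l\le A^{2-K}/4$. In ideal substep $k$,
$$w_k\ge\prod_l(1-d_l)\ge\frac34,\qquad\sum_{j\ne k}w_j\le\sum_{j\ne k}d_j\prod_{l\ne j,k}(A+d_l)\le\frac{e^{1/4}}4<\frac34 .$$
By the triangle inequality, $a_k$ is the unique minimizer of (B.1). The total error does not increase, so the ideal sweep ends at the true coefficients. The success criterion applies.

(ii) Start each outer center at distance $\varepsilon$ from its coefficient, on the segment joining $a_{K-1}$ and $a_K$. The condition $\varepsilon\le1/2$ implies $m>30$. Let $\Pi$ be the hyperplane of points equidistant from $a_{K-1}$ and $a_K$.

*Step 1: the first 30 ideal substeps.* We show by induction that each produces a center in $\Pi$ with $x_j\le1/4$ for all $j\le m$. Points of $\Pi$ are at least $A/2$ from the outer coefficients. In substep $k\le30$, the two outer weights are therefore equal to some
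$$w_+\ge\varepsilon(A-\varepsilon)(A/2)^{k-1}A^{m-k}\ge\varepsilon2^{-k}A^m .$$
The inner weights satisfy $w_j\le A^{k+1}$ for $j\le k$ and vanish for $j>k$. Moreover $w_k>0$. The points $a_k,a_{K-1},a_K$ are not collinear, so the minimizer is unique. By symmetry it lies in $\Pi$. The first part of (B.2) gives
$$x_j\le\frac{Aw_j}{\sqrt2\,w_+}\le\frac{2^kA^{k+2}}{(2A)^{32}}\le\frac14 .$$

*Step 2: the rest of the first sweep.* Groups $1,\dots,30$ are now vacant. By Lemma B.2 they remain vacant, and every further center has $x_j\le1/4$ for all $j\le m$. By Lemma B.1, in large samples all centers produced in the first actual sweep satisfy $x_j\le1/3$ for all $j\le m$.

*Step 3: all later sweeps.* In large samples every later actual substep preserves this property. Otherwise, take a sequence of first violations and pass to a convergent subsequence. Lemma B.1 yields an ideal substep from centers in $\Sigma$, with all inner groups vacant, whose output has $x_j\ge1/3$ for some $j$. This contradicts Lemma B.2.

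Thus every center produced is at least $(2/3)/\sqrt2>0.47$ from each inner coefficient. By Lemma B.1, no inner unit is fused.

(iii) Both starts have limits in $\Sigma$ at which all $m\ge30$ inner groups are vacant. Steps 2 and 3 apply. ■

## C Proof of the Results in Section 4

**Proof of Theorem 4.1.** Apply Lemma A.2 with $\varepsilon=2\bar\delta$. The ordering and the equal group sizes give $\theta\le K$. Since $\Lambda\ge1$, we have $K\bar\delta\to0$, and
$$\varepsilon'\le M\bar\delta+2M^2K\Lambda\bar\delta^2=o(1/K).$$
All conditions of the lemma hold w.p.a.1. ■

For the remaining proofs $H_i=I_p$. With $r_i=\|b_i-y\|$, the conditions (A.1) become
$$b_i-\beta_i=g_i=\min(t_i,r_i)\frac{b_i-y}{r_i},\qquad\sum_ig_i=0, \tag{C.1}$$
where $g_i=0$ if $r_i=0$. We use three consequences:

- Unit $i$ is fused if and only if $r_i\le t_i$.
- The vector $\beta_i$ lies on the segment from $b_i$ to $y$, within $t_i$ of $b_i$.
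- Unless all $t_i$ vanish, $y$ lies in the convex hull of the $b_i$ with $t_i>0$.

Bounding the Gaussian density in each coordinate also gives
$$\Pr(\|b_i-z\|<f)\le(f\sqrt T)^p \tag{C.2}$$
for any $f>0$ and any $z$ independent of $b_i$.

**Lemma C.1** *Let $S$ be a set of units, let $R$ be the diameter of $\{b_1,\dots,b_N\}$, and let $0<f\le D$. Suppose that each $b_i$ with $i\in S$ is*

- *at least $D$ from the convex hull of $\{b_{i'}:i'\notin S\}$;*
- *at least $f$ from each of $\alpha_2^{(0)},\dots,\alpha_K^{(0)}$, and at least $D$ from all but at most one of them.*

*If $\lambda fD^{K-2}\ge2R$, then every unit of $S$ is fused with center 1 in every sweep.*

**Proof.** We show by induction that two properties hold at the start of each sweep. First, $\beta_i^{[l]}=b_i$ for $i\in S$ and $l\ge2$. Second, each center $l\ge2$ is at its starting value or in the convex hull of $\{b_{i'}:i'\notin S\}$.

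These properties give $t_i\ge\lambda fD^{K-2}/2\ge R\ge r_i$ on $S$ in substep 1. Hence $S$ is fused with center 1. In all other substeps of the sweep, $t_i=0$ on $S$. So $\beta_i=b_i$ on $S$, and each center either stays where it is or moves into the stated convex hull. Both properties are restored, in either version. ■

**Proof of Theorem 4.2.** (i) Put $B=\sqrt{A^2-1/2}>1$ and $f=T^{-1/2-\epsilon/4}$. Here $p=K+1\to\infty$. By (C.2) and a union bound, w.p.a.1 the $b_i$ are at least $f$ from each other and from the $a_j$. Also $\delta\le\bar\delta\to0$. All iterates lie in the ball of radius $A$ about the origin.

Suppose that some sweep is $\eta$-correct, and consider its last substep that fuses an inner group. For a unit of that group, the factors of $t_i$ belonging to the other $K-3$ inner centers come from the current sweep. Each is at most $1+\eta+\bar\delta$. The two remaining factors are at most $2A$. Two units of the group are at least $f$ apart and both are fused, so one has $t_i\ge f/2$. Hence
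$$\lambda\ge fe^{-o(K)}.$$

Let $S$ consist of the two outer groups. Each outer coefficient is at distance $B$ from the linear span of the inner ones. The zero start lies in that span, and the average start is within $o(1)$ of it. For each of the stated starts, the distance conditions of Lemma C.1 therefore hold with $D=B-o(1)$. Moreover,
$$\lambda fD^{K-2}\ge f^2B^{K-o(K)}\ge T^{-1-\epsilon/2+(1+\epsilon)(1-o(1))}\to\infty,$$
while $R\le2A$. So both outer groups are fused with center 1 in every sweep, a contradiction.

(ii) Put $f=T^{-1/2}K^{-2}$. By (C.2), w.p.a.1 every group contains two estimates at least $f$ apart. Also $\delta\le1/4$ w.p.a.1. Here $c_j=(j-1)!\,(K-j)!$. Below, $C$ denotes an absolute constant that may change between displays.

Consider the first sweep from the true values, or a sweep of version P that follows a $\frac14$-correct sweep. In both cases the old centers are within $1/4$ of the truth. For every unit outside the group assigned to center $K$, the factors carried into the sweep are $|b_i-\alpha_l|$. In the second case this holds because the unit had $t_i=0$ in the last substep of the previous sweep.

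Suppose that the sweep is $\frac14$-correct under the same labeling. For $i\in G_j$, the distance from $b_i$ to the old or new center of group $l\ne j$ is within $1/2$ of $|j-l|$. Products of these distances therefore differ from the corresponding products of $|j-l|$ by a factor between $K^{-C}$ and $K^C$. Fusion of a group with $c_j=c_{\min}$ then requires
$$\lambda c_{\min}\ge fK^{-C}.$$

At least one of the groups with $a_j\in\{1,2,K\}$ is assigned to neither center 1 nor center $K$. It has $c_j\ge(K-2)!$ and contains a unit at least $f/2$ from its old center. In substep 1, this unit has
$$t_i\ge\lambda fc_jK^{-C}\ge2^KT^{-1}K^{-C}>K$$
in large samples, because $2^K/T\ge2^{K\epsilon/(1+\epsilon)}$. Since $r_i\le K$, the unit is fused with center 1, a contradiction. ■

**Proof of Theorem 4.3.** Put $f=T^{-2/3}$. Since $p=K\to\infty$, (C.2) shows that w.p.a.1 the $b_i$ are at least $f$ from each other and from the centers of any given nonrandom start. This proves the last assertion. We work on the event that the $b_i$ are at least $f$ apart and $\delta\le0.01$.

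Call the groups with $L_j=200$, $8$, and $1$ *outer*, *middle*, and *inner*. Let $h$ and $m$ be the numbers of outer and inner groups. Both equal $K/2+O(1)$. Set
$$\lambda^*=600f^{-1}100^{2-K}.$$

*Case 1: $\lambda\ge\lambda^*$.* The balls of radius 140 about the outer coefficients are disjoint. Since $2(h-1)>K-1$, two of them each contain at most one of $\alpha_2^{(0)},\dots,\alpha_K^{(0)}$. Let $S$ consist of these two groups. Their estimates are at least $200-2\delta$ from the convex hull of the estimates outside $S$. Lemma C.1 applies with $D=100$ and $R\le300$, and gives (a).

*Case 2: $\lambda<\lambda^*$.* Suppose that (b) fails for some $r$ and some labeling. Throughout sweeps $r+1$ and $r+2$, every current center is within $1/4$ of its coefficient.

For an inner or middle unit $i$, any vector within $0.01$ of $b_i$ is at most $9$ from each inner or middle center and at most $201$ from each outer center. Define
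$$\bar t=\tfrac12\lambda^*\,9^m\,201^h=O(f^{-1}2^{-K})=o(f).$$
We claim that $t_i\le\bar t$ for all such units throughout both sweeps.

A factor $\|\beta_i^{(s,l)}-\alpha_l^{(s)}\|$ never exceeds $\|b_i-\alpha_l^{(s)}\|$. This proves the claim in version M. It also proves it for the last substep of each of the sweeps $r$ (if $r\ge1$) and $r+1$ in version P. The vectors that version P carries forward are therefore within $\bar t$ of $b_i$, and the claim follows for that version too. In particular, for inner and middle units, every $\beta_i^{[l]}$ used in sweep $r+2$ is within $\bar t$ of $b_i$.

Consider the substep of sweep $r+2$ that updates an inner center $k$. Its output has $y_k\ge3/4$. For every $i\notin G_k$, the $k$th coordinate of $b_i-y$ is thus below $-0.7$. Middle units have $t_i<r_i\le9$. The $k$th coordinate of (C.1) now gives
$$\sum_{i\text{ middle}}t_i\le13\sum_{i\in G_k}t_i. \tag{C.3}$$

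On $G_k$ we have
$$t_i\le\frac\lambda2\cdot9\cdot1.7^{m-1}\,201^h .$$
All but at most one of the middle units are at least $f/2$ from the middle center. For these units,
$$t_i\ge\frac\lambda2\cdot\frac f4\cdot7^{m-1}\,199^h .$$
The groups have equal sizes of at least two, and $(7\cdot199)/(1.7\cdot201)>4$. The ratio of the left side of (C.3) to the right side is therefore at least a positive constant times $f2^K\ge T^{4/3}$. This contradicts (C.3) in large samples, so (b) holds. ■
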